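# Learning Consistent Preferences with Gaussian Processes: Lower Bounds for Utility Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalised preferential Gaussian process (GPGP) of Chau, González and Sejdinovic was designed for data that cannot be ranked. We show that it can also have a large advantage over any given Gaussian utility prior on perfectly rankable data. We consider noiseless duels, the logistic likelihood and a fixed number $p\ge2$ of covariates, and measure the cost of a prior by its negative log evidence. We construct total orders on a grid of $N$ items whose round robins cost $O(\log N)$ under GPGP with a quadratic base kernel of large amplitude. Every Gaussian utility prior pays at least $(1-\frac1{2p})N\log N-O(N)$ on one of them. This is optimal among orders defined by polynomials of bounded degree. For log-concave utility priors, the optimal constant is $\frac12-\frac1{2p}$. For $n$ uniformly random duels in dimension $p\ge3$, decided by a random order from our family, GPGP typically pays $O(\log n)$ while the best Gaussian utility prior pays $n^{1-\Theta(1/p)}$.

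## 1 Introduction

Pairwise preferences are usually explained by a latent utility, and the preferential Gaussian process (PGP) of Chu and Ghahramani (2005) gives this utility a Gaussian prior. Utilities cannot produce cycles, so Chau et al. (2022) proposed GPGP, which models a skew-symmetric preference function directly. They proved its kernel universal whenever the base kernel is, found that it predicts better than PGP on real data, and read this as evidence of inconsistent preferences.

This raises a question about the extent of their improvement: how much can GPGP gain when there are no inconsistencies at all? A poor choice of kernel can always make PGP lose, so a meaningful answer has to cover every kernel.

We study this question for noiseless duels under the logistic likelihood, with cost measured by negative log evidence. Our contributions are:

1. We introduce *wrap-around orders*, a family of total orders on which GPGP with a quadratic base kernel of large amplitude has logarithmic cost.
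2. For round robins on a grid in dimension $p\ge2$, we show that the best worst-case cost of a Gaussian utility prior on these orders is $(1-\frac1{2p})N\log N+O(N)$. No other item set or family of polynomial orders of bounded degree gives a larger leading term. We also find the optimal constant for log-concave priors.
3. For random duels, we show that every Gaussian utility prior suffers a curse of dimensionality. This persists if the prior is selected after seeing the data from a fixed list of $n^A$ candidates, provided $p>5A+2$.

Section 2 describes the models and earlier work, Section 3 gives the construction and results, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2 Background

Items lie in $\mathcal X=[0,1]^p$. We observe $n$ duels $(x_i,x_i',y_i)$, where $y_i=1$ if $x_i$ wins and $y_i=-1$ otherwise. The loss of a skew-symmetric function $g$ and the *cost* of a prior $\pi$ are

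$$\Lambda(g)=\sum_{i=1}^n\log\big(1+e^{-y_ig(x_i,x_i')}\big),\qquad \mathcal L(\pi)=-\log\mathbb E_{g\sim\pi}\,e^{-\Lambda(g)}.$$

By the chain rule, $\mathcal L$ is also the total log-loss of predicting each duel from the posterior given the earlier ones. A difference of costs is a log Bayes factor.

A *utility prior* draws a function $f$ and sets $g(x,x')=f(x)-f(x')$; we then write $\Lambda(f)$. PGP is the Gaussian case, in which we allow any mean and covariance. GPGP is the centred Gaussian prior on $g$ with covariance

$$k_E\big((x,x'),(v,v')\big)=k(x,v)k(x',v')-k(x,v')k(x',v)$$

for a base kernel $k$. This kernel goes back to Pahikkala et al. (2010), and its universality on compact metric spaces to Waegeman et al. (2012).

Utility models are known to have limitations when preferences contain cycles or the winning probabilities are misspecified (Duchi et al., 2013; Dong et al., 2026; Pukdee et al., 2026). Neither occurs here: a suitable utility makes the loss on our data arbitrarily small.

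A second line of work concerns linear methods and Gaussian priors. It includes the approximation bounds of Barron (1993), the bounds for discontinuous targets of Imaizumi and Fukumizu (2019), and the bounds for all centred Gaussian priors in regression of Giordano et al. (2022). In those problems the target function is prescribed. Duels determine a utility only up to an increasing transformation, which may be unbounded and may differ from one order to the next. Our bounds must hold for all such choices, and the posterior is not conjugate.

The closest precedents concern the $N$ cyclic shifts of a single order. Bogomolnaia and Laslier (2007) used them to show that Euclidean representations of preferences can need dimension linear in $N$. Their probabilities under a nondegenerate centred Gaussian are the solid angles of a simplex, and Karasev et al. (2015) proved that the smallest such angle is at most $N^{-(1/2-o(1))N}$. This can be read as a one-covariate analogue of Theorem 2(a), with hard constraints in place of the likelihood. We obtain a strictly larger, optimal exponent for every $p\ge2$, even though the logistic likelihood tolerates misordered pairs.

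## 3 Methodology

Throughout, $p\ge2$ is fixed and $N,n$ are sufficiently large. The positive constants $c,C$ may change between lines. They depend only on $p$ and, where these occur, on a degree $q$, a lengthscale $\gamma$ and an exponent $A$. In particular, the constants in the lower bounds do not depend on the prior.

### 3.1 Wrap-around orders

**Definition 1.** Let $u$ be an affine function taking distinct nonzero values on the items. Its *wrap-around order* is

$$x\succ x'\iff 1/u(x)>1/u(x').$$

For example, let $u(x)$ be the departure time of a daily service $x$, measured from the moment a traveller is ready. The next departure is best, and the one just missed is worst. The order is given by the sign of

$$g_u(x,x')=u(x)u(x')^2-u(x)^2u(x').$$

This is an instance of the ratio representation in weighted utility theory (Chew, 1983). More generally, we call a strict total order *polynomial of degree $q$* if it is given by the sign of a skew-symmetric polynomial of degree at most $q$ in each argument.

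We use two designs. In both, the preferred item always wins.

- **Round robin.** Every pair among $N$ items meets once. The *grid* is the item set $\{1/K,2/K,\dots,1\}^p$, with $N=K^p$.
- **Random duels.** The $2n$ items are independent and uniform on $\mathcal X$. The order is that of $u(x)=w\cdot(x-x_0)-t$, where $x_0$ is the centre of $\mathcal X$. Here $w$ is uniform on the unit sphere and $t$ is uniform on $[-\frac14,\frac14]$, independently of each other and of the items.

**Theorem 1 (Cost of GPGP).** *Let $k=\alpha k_0$ with $\alpha\ge n^5$. The cost of GPGP is at most $C\log n$ if $k_0(x,x')=(1+x\cdot x')^2$, and at most $C(\log n)^{2p+1}$ if $k_0$ is the RBF kernel with fixed lengthscale $\gamma$. These bounds hold for the round robin of every wrap-around order on the grid, and with probability tending to one for random duels.*

### 3.2 Round robins

**Theorem 2 (Optimal cost of utility priors).**

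*(a) For every Gaussian utility prior on the grid, the round robin of some wrap-around order has*

$$\mathcal L\ge\Big(1-\frac1{2p}\Big)N\log N-CN.$$

*For every log-concave utility prior on the grid, some such round robin has*

$$\mathcal L\ge\Big(\frac12-\frac1{2p}\Big)N\log N-CN\log\log N.$$

*(b) Fix $q$. For any $N$ items in $\mathbb R^p$, there is a Gaussian utility prior whose cost is at most $(1-\frac1{2p})N\log N+CN$ on the round robin of every polynomial order of degree $q$. There is a log-concave utility prior whose cost on all of them is at most $(\frac12-\frac1{2p})N\log N+CN\log\log N$.*

Thus rankable data can force a log Bayes factor of $(1-\frac1{2p})N\log N-O(N)$ in favour of GPGP against any given PGP. Since costs are nonnegative, (b) shows that no model can force a larger leading term on polynomial orders of bounded degree. For scale, guessing a uniformly random ranking costs $\log N!=N\log N-O(N)$. In the worst case, the best kernel saves only a fraction $1/(2p)$ of this.

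For (a), we find a direction of small prior variance along which every well-fitting utility must be large. The order is cut at the minimum of the partial sums of this direction, as in the classical cycle lemma. All tail sums then become nonnegative, which handles every increasing transformation at once. For (b), the Gaussian prior is a random walk along a carefully chosen path through the items.

### 3.3 Random duels

Theorem 2 uses a complete comparison graph and a fixed prior. The next result uses fresh items in each duel and allows the prior to be tuned. Here Gaussian processes are assumed to be jointly measurable, with square-integrable mean and sample paths.

**Theorem 3 (Curse of dimensionality).**

*(a) Let $A\ge0$ and $p>5A+2$. For each $n$, fix a list of at most $n^A$ Gaussian utility priors. With probability tending to one over the random duels, every prior in the list, under every positive rescaling of its utility, has*

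$$\mathcal L\ge \frac{c\,n^{\,1-\frac{5A+10}{p+8}}}{\log^2n}.$$

*(b) For every $p\ge2$, some Gaussian utility prior, depending on $n$, has $\mathbb E\mathcal L\le Cn^{1-\frac1{2p+1}}\log n$.*

The average predictive log-loss is therefore $O(\log n/n)$ for the quadratic GPGP and $n^{-\Theta(1/p)}$ for the best PGP.

## 4 Conclusion and Discussion

The benefit of the generalised preferential kernel extends to rankable data, and for round robins of polynomial orders we have determined its largest guaranteed size to leading order. A large Bayes factor for GPGP over PGP therefore does not by itself demonstrate inconsistent preferences.

The obstruction lies in the shape of the prior. There are only $N^{O(1)}$ wrap-around orders on the grid, so a mixture with one utility per order has cost $O(\log N)$. GPGP achieves this with a single Gaussian prior, whereas no log-concave utility prior can.

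Our results concern exact Bayesian inference and log-loss. They give no lower bound on classification error, which is what Chau et al. (2022) report, and they do not show that those datasets are rankable. We also have not determined the exact exponent for random duels, since the two parts of Theorem 3 agree only on its form $1-\Theta(1/p)$.

## Appendix

### A Proof of Theorem 1

We first show that $u$ can be taken with bounded coefficients and $|g_u|\ge n^{-4}$ on all duels.

On the grid, the order is determined by the signs of $Ku(x)$ and $K(u(x)-u(x'))$. These are linear forms in the $p+1$ coefficients of $u$, with integer entries of size at most $K$. By scaling, we may require each signed form to be at least 1. By Cramer's rule, this system has a solution of norm at most $CK^{p+1}$. After normalising, $|g_u|\ge cK^{-3p-6}\ge cN^{-6}\ge n^{-4}$.

For random duels, the $3n$ variables $u(x_i)$, $u(x_i')$ and $u(x_i)-u(x_i')$ have bounded densities. With probability $1-O(n^{-0.3})$, all exceed $n^{-1.3}$ in absolute value, which suffices.

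Let $F$ be the centred Gaussian process with kernel $k_0\otimes k_0$. Then $g=\alpha(F(x,x')-F(x',x))/\sqrt2$ has covariance $k_E$. Put $\rho=1$ for the quadratic kernel and $\rho(x)=e^{-|x|^2/2\gamma^2}$ for the RBF kernel. The power series expansion of $k_0$ shows that $\rho u$ and $\rho u^2$ have bounded RKHS norm. Hence so does $F_u=(\rho u)\otimes(\rho u^2)$, and

$$F_u(x,x')-F_u(x',x)=\rho(x)\rho(x')g_u(x,x').$$

If $\|F-F_u\|_\infty\le\varepsilon:=cn^{-4}$, then $y_ig(x_i,x_i')\ge cn$ for all $i$, so $\Lambda(g)\le C$. By the Cameron–Martin inequality, this event has probability at least $c\,\mathbb P(\|F\|_\infty\le\varepsilon)$.

For the quadratic kernel, $F$ lies in a space of fixed dimension, so the last probability is at least $c\varepsilon^C$. For the RBF kernel on $[0,1]^{2p}$, it is at least $\exp(-C\log^{2p+1}(1/\varepsilon))$ (van der Vaart and van Zanten, 2009). ∎

### B Proof of Theorem 2

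Identify $\mathbb R^N$ with functions on the grid. Given an order, index the items from worst to best. If $z$ sums to zero and $s_i=\sum_{j>i}z_j$, then

$$\langle z,f\rangle=\sum_{i<N}s_i(f_{i+1}-f_i).\tag{1}$$

#### B.1 Choosing the order

**Lemma 1.** *Let $E\subset\mathbb R^N$ be a subspace of dimension $d\ge N/\log N$. There are a unit vector $z\in E$ summing to zero, a wrap-around order and a number $s\ge c\sqrt{d/K}$ such that all $s_i\ge0$, and the set $I=\{i:s_i\ge s\}$ omits at most $N/\log^3N$ indices.*

*Proof.* Let $b=\lceil2\log N\rceil$. Partition the grid into boxes with between $b$ and $2b$ points per side. There are at most $d/2$ boxes, so the subspace $E'\subset E$ of vectors summing to zero on every box has dimension at least $d/2$. Let $\Pi$ be the orthogonal projection onto $E'$.

We use an inequality from discrepancy theory (Alexander, 1990). Take $H=\{w\cdot x<t\}$, with $w$ uniform on the sphere and $t$ uniform on $[-\sqrt p,\sqrt p]$. It separates $x$ from $x'$ with probability proportional to

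$$|x-x'|=c\int\frac{1-\cos(\xi\cdot(x-x'))}{|\xi|^{p+1}}\,d\xi.$$

Hence, for $v$ summing to zero,

$$\mathbb E\langle v,1_H\rangle^2=-c\sum_{x,x'}v(x)v(x')|x-x'|=c\int\frac{|\sum_xv(x)e^{i\xi\cdot x}|^2}{|\xi|^{p+1}}\,d\xi\ge\frac{c|v|^2}K.$$

The last step restricts the integral to $[-\pi K,\pi K]^p$ and applies Parseval's identity. Summing over an orthonormal basis of $E'$ shows that $M:=\max_H|\Pi1_H|\ge c\sqrt{d/K}$, where the maximum is over halfspaces.

Write a maximiser as $H_0$, where $H_t=\{u<t\}$ and $u$ is affine with unit gradient. After a small perturbation, $u$ takes distinct nonzero values on the grid. Take its wrap-around order, $z=-\Pi1_{H_0}/M$ and $s=M/2$.

If item $i$ has $u$-value $t$, the set of items beating it has indicator $1_{H_t}-1_{H_0}+1\{t<0\}$. Therefore

$$s_i=M+\langle z,1_{H_t}\rangle\ge M-|\Pi1_{H_t}|\ge0.$$

Only boxes split by $H_t$ contribute to $\langle z,1_{H_t}\rangle$. They lie in the slab $S_t=\{|u-t|\le2b\sqrt p/K\}$. Any such slab contains at most $W=CbN/K$ grid points, because some coordinate of the gradient has size at least $1/\sqrt p$. By Cauchy–Schwarz,

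$$\langle z,1_{H_t}\rangle^2\le W\sum_{x\in S_t}z(x)^2.$$

Sum over the $N$ values $t$ of $u$. Each $x$ lies in at most $W$ of the slabs, so the total is at most $W^2$. Thus the number of indices with $s_i<M/2$ is at most $4W^2/M^2\le CN\log^3N/K\le N/\log^3N$. ∎

#### B.2 Utilities with small loss

**Lemma 2.** *In the setting of Lemma 1, let $1\le\lambda\le\lceil\log N\rceil$ be an integer. If the round robin has $\Lambda(f)\le\lambda N$, then*

$$\sum_{i\in I}|f_{i+1}-f_i|\le C\lambda^3\langle z,f\rangle/s.$$

*Proof.* Put $\bar f_i=\max_{j\le i}f_j$, $e=\bar f-f\ge0$ and $\Delta=\sum_{i\in I}(\bar f_{i+1}-\bar f_i)$. We have

$$\|e\|_1\le\sum_{j<i}(f_j-f_i)_+\le\Lambda(f)\le\lambda N.$$

We bound $\Delta$ from below by counting near ties. Let $\ell=1200\lambda^2$ and take $\lfloor N/\ell\rfloor$ disjoint runs of $\ell$ consecutive items. At most $N/4\ell$ runs have internal loss above $4\lambda\ell$. At most $N/4\ell$ have $\sum e_i>4\lambda\ell$, and $o(N/\ell)$ contain an index outside $I$. So at least $N/4\ell$ runs have none of these properties.

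Suppose that $\bar f$ increases by less than 1 along such a run. At least $\ell/2$ of its items have $e_i\le8\lambda$, and their utilities lie in an interval of length $9\lambda$. Split this interval into unit pieces. By convexity, the number of pairs sharing a piece is at least

$$\frac\ell4\Big(\frac\ell{18\lambda}-1\Big)>16\lambda\ell.$$

Each such pair has loss at least $\log(1+e^{-1})>1/4$, contradicting the bound on the internal loss.

Hence $\Delta\ge N/4\ell$ and $\|e\|_1\le4800\lambda^3\Delta$. It follows that

$$\sum_{i\in I}|f_{i+1}-f_i|\le\Delta+2\|e\|_1\le C\lambda^3\Delta.$$

Finally, applying (1) to $\bar f$ gives $\langle z,f\rangle\ge s\Delta-\|e\|_1\ge s\Delta/2$. The last step uses $p\ge2$, which ensures $s\ge cN^{1/4}/\sqrt{\log N}\gg\lambda^3$. ∎

#### B.3 Proof of part (a)

Let the prior have mean $\mu$ and covariance $\Sigma$. We may assume that $\Sigma$ is nonsingular. Indeed, adding independent Gaussian noise preserves both classes of priors, and the finitely many costs converge as the noise vanishes.

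Let $\tau_1^2\le\dots\le\tau_N^2$ be the eigenvalues of $\Sigma$, and put

$$r_0=\lceil N/\log N\rceil,\qquad m=N-2r_0,\qquad \Theta=\prod_{i=r_0+1}^{N-r_0}\tau_i.$$

Choose $r\in\{r_0+1,\dots,N-r_0\}$ minimising $\tau_r\sqrt{N/r}$. Then

$$\big(\tau_r\sqrt{N/r}\big)^m\le\Theta\,(N^N/N!)^{1/2}\le e^{N/2}\Theta.\tag{2}$$

Apply Lemma 1 to the intersection of $\mu^\perp$ with the span of the first $r$ eigenvectors. This fixes the order. The variable $\xi=\langle z,f\rangle$ is centred and has variance at most $\tau_r^2$, and $s\ge c\sqrt{r/K}$.

*Selecting gaps.* Let $B$ be the matrix mapping $f$ to $N-r_0$ of the gaps $f_{i+1}-f_i$ with $i\in I$. It is an integer matrix of full row rank, so $\det BB^\top\ge1$. Also $\|B\|\le2$.

Write $B=SO$, where $S=(BB^\top)^{1/2}$ and $O$ has orthonormal rows. By interlacing, the $i$-th smallest eigenvalue of $O\Sigma O^\top$ is at least $\tau_i^2$. Multiplying on both sides by $S$ does not decrease the determinant, and increases each ordered eigenvalue by a factor of at most 4. So the $m$ largest eigenvalues of $B\Sigma B^\top$ have product at least $4^{-r_0}\Theta^2$.

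This product is at most the sum of the $m\times m$ principal minors, of which there are at most $2^N$. Hence some vector $a$ of $m$ gaps satisfies

$$\det\operatorname{Cov}(a)\ge8^{-N}\Theta^2.\tag{3}$$

By Lemma 2, $\Lambda(f)\le\lambda N$ implies $\|a\|_1\le\kappa\xi$, where $\kappa=C\lambda^3\sqrt{K/r}$.

*Gaussian priors.* Tilting the prior by $2^{-1/2}\exp(\xi^2/(4\operatorname{Var}\xi))$ doubles the variance of $\xi$ and preserves the conditional law given $\xi$. The tilted law is Gaussian with covariance at least $\Sigma$, so (3) still holds. Bounding its density by the maximum gives, for $R,t\ge0$,

$$\mathbb P(\|a\|_1\le R,\ \xi\ge t)\le e^{-t^2/4\tau_r^2}\,\frac{C^N(2R)^m}{m!\,\Theta}.$$

Sum over $j\ge1$ with $t=(j-1)\tau_r\sqrt N$ and $R=j\kappa\tau_r\sqrt N$. Since $\sum_jj^me^{-(j-1)^2N/4}\le C^N$,

$$\mathbb P(\Lambda\le\lambda N)\le\frac{C^N}\Theta\Big(\frac{\kappa\tau_r}{\sqrt N}\Big)^m\le\Big(\frac{C\lambda^3\sqrt K}N\Big)^N.$$

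The second inequality uses (2) and $N^{2r_0}\le C^N$. Consequently,

$$\mathbb Ee^{-\Lambda}\le N^{-N}+\sum_{\lambda=1}^{\lceil\log N\rceil}e^{-(\lambda-1)N}\,\mathbb P(\Lambda\le\lambda N)\le\Big(\frac{C\sqrt K}N\Big)^N.$$

Since $K=N^{1/p}$, this is the first bound.

*Log-concave priors.* By the slicing theorem (Klartag and Lehec, 2024), a log-concave density on $\mathbb R^m$ is bounded by $C^m(\det\operatorname{Cov})^{-1/2}$ for a universal $C$. This applies to $a$. Log-concavity also gives $\mathbb P(\xi\ge t\tau_r)\le2e^{-ct}$. Taking $t=CN\log N$ and $\lambda=\lceil\log N\rceil$, we obtain

$$\mathbb Ee^{-\Lambda}\le3N^{-N}+\frac{C^N(\kappa\tau_r\log N)^m}\Theta\le\Big(C(\log N)^4\sqrt{K/N}\Big)^N.\qquad∎$$

#### B.4 Proof of part (b)

We use the theorem on spanning paths with low crossing number (Chazelle and Welzl, 1989; for this form, see Matoušek, 1999, Chapter 5). For $p\ge2$, any $N$ points in $\mathbb R^p$ can be listed as $v_1,\dots,v_N$ so that every set $\{P>0\}$, with $P$ a polynomial of degree at most $q$, separates at most $CN^{1-1/p}$ consecutive pairs.

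Put $\beta=N^{1-1/(2p)}$ and define the volume-preserving map

$$\nabla f=\big(f(v_1),\,f(v_2)-f(v_1),\,\dots,\,f(v_N)-f(v_{N-1})\big).$$

A polynomial order has rank function $R(x)=\sum_{x'}1\{g(x,x')>0\}$. Applying the crossing bound to each summand gives $\|\nabla R\|_1\le CN^{2-1/p}$. Since $\|\nabla R\|_\infty\le N$, we get $|\nabla R|\le C\beta\sqrt N$. Moreover, every $f$ in the unit cube $R+[0,1]^N$ satisfies

$$|\nabla f-\nabla R|\le\sqrt N,\qquad \Lambda(f)\le N\sum_{j\ge0}e^{-j}\le2N.$$

The Gaussian prior $\nabla f\sim\mathcal N(0,\beta^2I)$ has density at least $(C\beta)^{-N}$ on this cube. Its cost is therefore at most $N\log\beta+CN$.

For the log-concave prior, take the uniform law on $Q=\operatorname{conv}\{R\}+[0,1]^N$, where $R$ ranges over all the rank functions. There are at most $N^C$ of these, since the orders correspond to cells of an arrangement of $\binom N2$ hyperplanes in a space of fixed dimension.

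We bound the volume of $Q$ by Maurey's sampling argument. Any convex combination of the vectors $\nabla R$ is the mean of a random such vector. Averaging $j=\lceil N/\log N\rceil$ independent copies approximates it with mean squared error at most $C\beta^2N/j$. Thus $\nabla Q$ is covered by $N^{Cj}\le C^N$ balls of radius $C\beta\sqrt{\log N}$, and

$$\operatorname{vol}Q\le\big(C\beta\sqrt{\log N/N}\big)^N.$$

The cost is at most $2N+\log\operatorname{vol}Q$. ∎

### C Proof of Theorem 3

#### C.1 Two auxiliary lemmas

The first lemma reduces a Gaussian prior to a finite-dimensional space.

**Lemma 3.** *Let $Q\subset\mathbb R^k$ be closed and convex, with standard Gaussian measure $\theta>0$. The span of $D$ independent standard Gaussian vectors misses $Q$ with probability at most $2(2/3)^{D/2}/\theta$.*

*Proof.* By approximation from inside, assume that $Q$ is compact. Let $h(v)=\max_{x\in Q}v\cdot x$, and let $G$ have the $D$ vectors as columns. If their span misses $Q$, some unit $v$ has $G^\top v=0$ and $h(v)<0$.

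Gordon's min–max theorem, in the form of Thrampoulidis et al. (2014, Theorem II.1(i)), gives

$$\mathbb P\Big(\min_{|v|=1}\big[|G^\top v|+h(v)\big]<0\Big)\le2\,\mathbb P\Big(\min_{|v|=1}\big[|g'|+g\cdot v+h(v)\big]\le0\Big),$$

where $g\in\mathbb R^k$ and $g'\in\mathbb R^D$ are independent standard Gaussians. The last event implies $\operatorname{dist}(-g,Q)\ge|g'|$. Now apply Markov's inequality, using $\mathbb Ee^{\operatorname{dist}(g,Q)^2/4}\le1/\theta$ (Maurey, 1991) and $\mathbb Ee^{-|g'|^2/4}=(2/3)^{D/2}$. ∎

The second controls unbounded utilities. It is a continuous version of the leverage reweighting of Cohen et al. (2015).

**Lemma 4.** *Let $V\subset L^2(\mathcal X)$ be finite-dimensional and $T>0$. There is $\omega:\mathcal X\to[0,1]$ such that $\operatorname{vol}\{\omega<1\}\le\dim V/T$ and $\|\omega f\|_\infty\le\sqrt T\|\omega f\|_2$ for all $f\in V$.*

*Proof.* Let $\psi$ be a vector of basis functions. Starting from $\omega_0=1$, define

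$$q_j=\psi^\top\Big(\int\omega_j^2\psi\psi^\top\Big)^{-1}\psi,\qquad \omega_{j+1}^2=\min(1,T/q_j).$$

By induction, the weights are positive and nonincreasing in $j$. Hence

$$T\operatorname{vol}\{\omega_{j+1}<1\}\le\int\omega_{j+1}^2q_j\le\int\omega_j^2q_j=\dim V.$$

By Cauchy–Schwarz, $\omega_{j+1}^2f^2\le T\int\omega_j^2f^2$ pointwise. Both bounds pass to $\omega=\lim_j\omega_j$. ∎

#### C.2 Finite-dimensional spaces of utilities

**Lemma 5.** *Fix $V\subset L^2(\mathcal X)$ of dimension at most $D$, where $D\ge1$, and let $0<\delta\le c$. For random duels, $\inf_{f\in V}\Lambda(f)\ge cn\delta^2$, except with probability at most*

$$CD^2\big(\delta^{p-2}+\delta^{-4}e^{-cn\delta^5/D}\big).$$

*Proof.* Add the constant functions to $V$. Apply Lemma 4 with $T=(D+1)/(c_1\delta)$, where $c_1$ is a sufficiently small constant, and put $d\nu=\omega\,dx$. Then $\omega=1$ outside a set of volume at most $c_1\delta$.

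*Step 1: a test function orthogonal to $V$.* Let

$$b=\sum_{j=0}^p(-1)^j\binom pj1_{[j,j+1)},\qquad \phi(v)=\frac{\int b(a)b(a+v)\,da}{\int b^2},\qquad \zeta=-\phi'.$$

The function $\phi$ is even, compactly supported and linear between integers. It equals 1 at zero and is smaller elsewhere. So $\zeta$ is odd and bounded, equals a constant $c_0>0$ on $(0,1)$, and satisfies $\int_0^v\zeta\ge c$ for $v\ge1$. Its Fourier transform is bounded and vanishes to order $2p+1$ at zero. In particular, $|\hat\zeta(r)|^2\le C|r|^{p-1}$.

Put $z_u=\zeta(u/\delta)$. For $h\in L^2(\mathcal X)$, Plancherel's theorem in $t$, followed by polar coordinates, gives

$$\mathbb E_u\langle z_u,h\rangle^2\le C\iint|\hat h(rw)|^2\,\delta^2|\hat\zeta(\delta r)|^2\,dr\,dw\le C\delta^{p+1}\|h\|_2^2.$$

Let $\Pi$ be the orthogonal projection onto $\omega V$. Then $\mathbb E_u\|\Pi z_u\|_\infty^2\le CTD\delta^{p+1}$. So $\|\Pi z_u\|_\infty\le c_1\delta$, except with probability $CD^2\delta^{p-2}$. Fix such a $u$ and put $z=z_u-\Pi z_u$. Then $z$ is bounded and $\int zf\,d\nu=0$ for all $f\in V$, including $f=1$.

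*Step 2: every utility violates the order.* For measurable $S$, let

$$v(S)=(\nu\otimes\nu)\{(x,x'):x\succ x',\ x\notin S,\ x'\in S\}.$$

We claim that

$$\int_Sz\,d\nu\ge c\delta\,\nu(S)\nu(S^c)-C\delta^{-1}v(S).\tag{4}$$

Let $\varrho$ be the density of $u(x)$. By Brunn's theorem, the bounded function $\varrho^{1/(p-1)}$ is concave on its support, which contains $[-\frac14,\frac14]$. Hence $\varrho$ is $C$-Lipschitz on $[-\frac18,\frac18]$. It is also at least $c$ there, as one sees from the ball inscribed in $\mathcal X$.

The best items form the slab $U_+=\{0<u<\delta\}$ and the worst form $U_-=\{-\delta<u<0\}$. Both have $\nu$-measure at least $2c_2\delta$, for a constant $c_2>0$ independent of the small constant $c_1$. Also $\pm z\ge c_0/2$ on $U_\pm$.

If $\nu(S)\le c_2\delta$, then (4) follows from

$$\int_Sz\,d\nu\ge\tfrac{c_0}2\nu(S)-C\nu(S\setminus U_+),\qquad v(S)\ge c_2\delta\,\nu(S\setminus U_+).$$

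The case $\nu(S^c)\le c_2\delta$ is symmetric, using $U_-$ and $\int z\,d\nu=0$.

Otherwise, let $U$ be an upper set of the order with $\nu(U)=\nu(S)$. We check that $\int_Uz\,d\nu\ge c\delta$. Suppose first that $U=\{0<u<a\}$. For $a\le\delta$, the integral is at least $c_0c_2\delta/2$. For $a>\delta$, it equals

$$\delta\varrho(0)\int_0^{a/\delta}\zeta+O(\delta^2)+O(c_1\delta)\ge c\delta.$$

Any other upper set has complement $\{-a<u<0\}$ up to a null set, and the same calculation applies to $-\int_{U^c}z\,d\nu$.

Now put $d=\nu(S\setminus U)=\nu(U\setminus S)$. Then $v(S)\ge d^2$, and

$$\int_Sz\,d\nu\ge c\delta-Cd\ge c\delta/2-C'd^2/\delta.$$

This proves (4).

For $f\in V$, define $F(x,x')=y\,\omega(x)\omega(x')(f(x)-f(x'))$, where $y$ is the outcome of the duel. Apply (4) to $S=\{f>a\}$ and integrate over $a\in\mathbb R$. The left side integrates to $\int zf\,d\nu=0$. The terms $\nu(S)\nu(S^c)$ and $v(S)$ integrate to $\frac12\|F\|_1$ and $\frac12\mathbb EF_-$, where $F_-=\max(-F,0)$. Hence

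$$\mathbb EF_-\ge c_3\delta^2\|F\|_1.\tag{5}$$

*Step 3: passing to the sample.* The functions $F$ form a linear space. Subtracting a constant from $f$, we may assume $\int\omega^2f=0$. Then $\|F\|_2^2=2\|\omega\|_2^2\|\omega f\|_2^2\ge\|\omega f\|_2^2$, so $\|F\|_\infty\le2\sqrt T\|F\|_2$.

The reproducing kernel $\Gamma$ of this space in $L^2$ therefore satisfies $|\Gamma|\le4T$ and $\|\Gamma(\cdot,e)\|_2^2\le4T$ for almost every pair $e$. Also $\|F\|_\infty\le4T\|F\|_1$.

Let $e_i=(x_i,x_i')$, let $\epsilon_i$ be independent random signs, and put $\Psi=n^{-1}\sum_i\epsilon_i\Gamma(e_i,\cdot)$. With $\eta=c_3\delta^2/10$,

$$\mathcal R:=\sup_{\|F\|_1\le1}\Big|\frac1n\sum_i\epsilon_iF(e_i)\Big|=\sup_{\|F\|_1\le1}|\langle\Psi,F\rangle|\le\eta+16T^2\operatorname{vol}\{|\Psi|>\eta\}.$$

Bernstein's inequality at each pair gives $\mathbb E(\mathcal R-\eta)_+\le32T^2e^{-cn\eta^2/T}$.

Write $\hat{\mathbb E}$ for the sample average. Let $\varphi$ be the absolute value or the negative part. The symmetrisation and contraction inequalities for convex increasing functions (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give

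$$\mathbb E\Big(\sup_{\|F\|_1\le1}\big|(\hat{\mathbb E}-\mathbb E)\varphi(F)\big|-4\eta\Big)_+\le4\,\mathbb E(\mathcal R-\eta)_+.$$

By Markov's inequality, both suprema are at most $5\eta$, except with probability $CD^2\delta^{-4}e^{-cn\delta^5/D}$. By Hoeffding's inequality, we may also assume $\hat{\mathbb E}\,\omega(x)\omega(x')\ge1/2$ within the same bound.

On this event, (5) gives $\hat{\mathbb E}F_-\ge5\eta\|F\|_1$, and also $\hat{\mathbb E}|F|\le2\|F\|_1$. Since $\log(1+e^{-a})\ge\max(a_-,\log2-|a|)$ and $\omega\le1$,

$$\Lambda(f)/n\ge\max\big(5\eta\|F\|_1,\ \tfrac12\log2-2\|F\|_1\big)\ge c\delta^2.\qquad∎$$

#### C.3 Proof of part (a)

Put

$$\delta=n^{-(A+2)/(p+8)},\qquad D=\lfloor n\delta^5/\log^2n\rfloor,\qquad m=D/10.$$

The assumption $p>5A+2$ ensures that $D\to\infty$. Fix a prior from the list. Let $V$ be spanned by its mean and $D$ independent centred draws, all independent of the data.

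Condition on data for which some rescaling $\alpha f$ has cost at most $m-\log2$. Since $\mathbb Ee^{-\Lambda}\le e^{-m}+\mathbb P(\Lambda\le m)$, we have $\mathbb P(\Lambda(\alpha f)\le m)\ge e^{-m}$.

On the $2n$ observed items, write $f=\mu+Bg$ with $g$ standard Gaussian. The set $\{g:\Lambda(\alpha(\mu+Bg))\le m\}$ is closed and convex. By Lemma 3, with conditional probability at least $1/2$, the space $V$ contains a utility of loss at most $m$.

On the other hand, $m=o(n\delta^2)$. Conditioning on $V$ and applying Lemma 5, the probability that $V$ contains such a utility is at most

$$\frac{Cn^2\delta^{p+8}}{\log^4n}+n^Ce^{-c\log^2n}=O\Big(\frac{n^{-A}}{\log^4n}\Big).$$

The probability that some rescaling has cost at most $m-\log2$ is at most twice this. A union bound over the list completes the proof. ∎

#### C.4 Proof of part (b)

Divide $\mathcal X$ into cubes of side $h=1/\lceil n^{2/(2p+1)}\rceil$, and put $\beta=h^{-1/2}$. Let $f$ be constant on each cube, with independent $\mathcal N(0,\beta^2)$ values.

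The bounded utility $R=2\sqrt p\,1\{u>0\}-u$ represents the order. With prior probability at least $(c/\beta)^{h^{-p}}$, the function $f$ is within 1 of $\beta R$ at the centre of every cube.

For all such $f$, a duel touching a cube that meets $\{u=0\}$ has loss at most $C\beta$. These cubes have total volume $O(h)$. Any other duel has loss at most $Ce^{-\beta|R(x)-R(x')|}$. This bound has mean $O(1/\beta)$, because $R(x)$ has a bounded density. Therefore

$$\mathbb E\mathcal L\le h^{-p}\log(C\beta)+Cn(\beta h+1/\beta)\le Cn^{2p/(2p+1)}\log n.\qquad∎$$
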